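# FedLite Revisited: A Short Convergence Proof for Split Learning with Quantized Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLite (Wang et al., 2022) trains a split neural network from quantized activations and corrects the resulting client gradients. Its convergence theorem bounds the expected squared gradient norm by the error of mini-batch SGD plus a quantization term. We give a short proof, with smaller constants, that consists of one mean value inequality and the expansion of one square. It never estimates the bias or the variance of the quantized gradient. The original proof uses two conditions that are missing from the original statement. We obtain the published bound under weaker forms of both, and show by example that neither can be dropped.

## 1 Introduction

Split learning (SL) lets small devices take part in training a large model by leaving most layers on a server (Vepakomma et al., 2018; Thapa et al., 2020). In return, the clients must upload activations at every iteration. FedLite (Wang et al., 2022) compresses these activations by product quantization and adds a correction to the backward pass. Its main theorem says that training reaches approximate stationarity at the rate of SGD, up to an error floor set by the quantizer.

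**Limitations of Existing Proofs.** The quantization error depends on the mini-batch, so it is biased and correlated with the sampling noise. The original proof therefore estimates the mean and the second moment of the update separately, once for the client and once for the server. The general theory of biased SGD is shorter, but it still needs both a bias estimate and a variance estimate.

**Contributions.** We start instead from *the squared distance between the FedLite gradient and the exact gradient on the same mini-batch*. Expanding this square gives the descent inequality for every outcome of the sampling.

- We prove the convergence theorem from one Lipschitz estimate and a three-line chain (Section 4, with the complete proof in Appendix A). The coefficient of the error floor drops from more than $2$ to $1$, which is optimal.
- We show that the statement as printed needs the two conditions used in its proof, one on the learning rate and one on the server's Hessian (Section 5). Our theorem relaxes both, the second by the largest possible factor.

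## 2 Background and Related Works

**Split Learning.** The parameters $w=[w_c;w_s]$ consist of a client block and a server block. A sample $\xi$ has activation $z=u(w_c;\xi)$ and loss $f(w;\xi)=h(w_s;z)$, where we suppress the dependence of $h$ on the label. The objective $F$ is the average of $f$ over the training data.

**Biased SGD.** Summing a smoothness inequality over the iterations is the standard method for nonconvex SGD (Ghadimi and Lan, 2013), and we use it too. The closest general result is Lemma 3 of Ajalloeian and Stich (2020), which bounds the average squared gradient norm in terms of the bias and variance of the update. It gives the shortest earlier route to the FedLite theorem that we know. With careful estimates of those two quantities it also yields our constants, so our contribution is the shorter argument rather than a new rate.

**Descent by Expanding a Square.** Li et al. (2021, Lemma 2) obtain a descent inequality for an arbitrary direction $v$ by expanding $\|v-\nabla F\|^2$. Ajalloeian and Stich use the same identity for the mean direction. We borrow this device, but center the square at the exact *stochastic* gradient. This keeps the sampling variance out of the error floor without passing to the mean direction.

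**Activation Compression.** Bounding the gradient error by second derivatives times the activation error is already part of the proof of Wang et al. (2022). Castiglia et al. (2022) and Zhou et al. (2024) prove similar estimates, one parameter block at a time. Kong et al. (2026) treat perturbations at many layers, and Li et al. (2026) treat low-rank residual compression. These later works concern other algorithms. We know of no later proof of the FedLite bound itself.

## 3 Baseline: the FedLite Analysis

**The Algorithm.** Fix a learning rate $\alpha$ and a correction parameter $\lambda\ge0$. Starting from a fixed $w^{(0)}$, iteration $t$ has three steps.

1. **Forward Pass:** Each of $S$ selected clients draws $B$ samples and replaces each activation $z$ by a quantized vector $\tilde z$. The quantizer may depend on the whole mini-batch.
2. **Backward Pass:** With $J=\partial u(w_c;\xi)/\partial w_c$, each sample contributes the vector
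$$
\Big[\,J^\top\big(\nabla_z h(w_s;\tilde z)+\lambda(z-\tilde z)\big)\,;\ \nabla_{w_s}h(w_s;\tilde z)\,\Big]. \tag{1}
$$
3. **Update:** The average $\tilde g$ of these vectors, possibly weighted, gives $w^{(t+1)}=w^{(t)}-\alpha\tilde g$.

We write $g$ for the same average of the exact gradients $\nabla f(w^{(t)};\xi)$.

**Assumptions.** We use the setting of Wang et al. The gradient $\nabla F$ is $L$-Lipschitz and $F\ge F_{\inf}$. Put $\Delta=F(w^{(0)})-F_{\inf}$. Conditionally on the past,
$$
\mathbb E\,g=\nabla F(w^{(t)}),\qquad \mathbb E\|g-\nabla F(w^{(t)})\|^2\le\frac{\sigma^2}{BS}. \tag{2}
$$
The map $u$ is differentiable and $h$ is twice differentiable. For every sample used in training and every $y$ on the segment from $z$ to $\tilde z$,
$$
\|z-\tilde z\|\le\kappa,\quad
\|\partial_z\nabla_{w_s}h(w_s;y)\|\le\Lambda_1,\quad
\nabla_z^2h(w_s;y)\preceq\Lambda_2I,\quad
\|J\|\le\Lambda_3. \tag{3}
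$$
Matrix norms are operator norms. Wang et al. call $\Lambda_1$ and $\Lambda_3$ largest eigenvalues, which for these rectangular matrices we read as largest singular values. Let $\rho$ be the supremum of $\|\nabla_z^2h(w_s;y)-\lambda I\|$ over the same points.

**The Published Bound.** For $\alpha=\sqrt{BS/T}$, Theorem 4.1 of Wang et al. states that
$$
\min_{0\le t<T}\mathbb E\|\nabla F(w^{(t)})\|^2\le
\frac{4\Delta+4L\sigma^2}{\sqrt{BST}}
+\Big(4\sqrt{\tfrac{BS}{T}}+2\Big)\big(\Lambda_1^2+(\Lambda_2-\lambda)^2\Lambda_3^2\big)\kappa^2. \tag{4}
$$
Their proof uses two further conditions:
$$
\alpha L\le\tfrac14,\qquad \rho\le|\Lambda_2-\lambda|. \tag{5}
$$
The first is imposed explicitly partway through the proof. The second is implicit in the client-side estimate, where the matrix $\nabla_z^2h-\lambda I$ is bounded by $|\Lambda_2-\lambda|$. Section 5 shows that (4) is false if either condition is simply omitted.

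## 4 Proposed Proof: Expanding the Gradient Error

**Overview.** The exact gradient of a sample and the vector (1) are the values of a single Lipschitz map at $z$ and $\tilde z$. This bounds $\|\tilde g-g\|^2$ from above. Expanding the same square bounds it from below by $\|\nabla F\|^2$, a telescoping term, and terms whose expectations are controlled by (2). Comparing the two bounds proves the theorem.

### 4.1 Convergence Analysis

**Theorem 4.1 (Convergence of FedLite).** *Under the assumptions of Section 3, and without assuming (5), every $0<\alpha<1/L$ satisfies*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|^2\le
\underbrace{\frac{2\Delta}{\alpha T}+\frac{\alpha L}{1-\alpha L}\,\frac{\sigma^2}{BS}}_{\text{SGD terms}}
+\underbrace{(\Lambda_1^2+\rho^2\Lambda_3^2)\,\kappa^2}_{\text{error floor}}. \tag{6}
$$
*In particular, for $\alpha=\sqrt{BS/T}$ the published bound (4) holds whenever $\alpha L\le3/4$ and $\rho\le\sqrt2\,|\Lambda_2-\lambda|$, and hence whenever (5) holds.*

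Bound (6) applies to every $\lambda$. If the eigenvalues of $\nabla_z^2h$ lie in $[\mu,\Lambda_2]$, then $\rho\le\max\{\Lambda_2-\lambda,\ \lambda-\mu\}$. So the correction improves this guarantee until $\lambda$ reaches the midpoint of the interval, and worsens it afterwards.

### 4.2 Comparison with Earlier Proofs

Table 1 lists the steps that lead from a bound on $\|\tilde g-g\|$ to convergence. All three routes also use smoothness and telescoping. The middle column includes both the proof of the general lemma and the verification of its hypotheses.

| Step | Wang et al. | Via Ajalloeian and Stich | This paper |
|---|---|---|---|
| Form the bias and bound it | yes | yes | no |
| Bound the variance or second moment of $\tilde g$ | yes | yes | no |
| Split a second moment into squared mean and variance | yes | yes | no |
| Young-type inequalities | two per block | one | one |
| Expand a squared distance | no | yes | yes |
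| Expectations are used | throughout | throughout | in the last step |

*Table 1: Steps in the three arguments.*

The bound on $\|\tilde g-g\|$ is also shorter, since one mean value inequality covers the client, the server and the correction together.

## 5 Examples

The following examples show why conditions like (5) are needed. They play no part in the proof.

Take one client with one sample, so $B=S=1$ and $\sigma=0$. Let $w_c,w_s\in\mathbb R^2$ and $z=w_c$. Use the FedLite quantizer with two subvectors, one group and one centroid, which replaces both coordinates of $z$ by their mean. In the orthonormal coordinates $x=(z_1+z_2)/\sqrt2$ and $r=(z_1-z_2)/\sqrt2$, it maps $(x,r)$ to $(x,0)$.

In both examples $\Lambda_1=0$, $\Lambda_3=1$ and $F_{\inf}=0$. The matrices in (3) are constant and positive semidefinite, so their eigenvalues and singular values agree.

**Necessity of a Learning Rate Condition.** Let $h=2\|w_s\|^2+2\|z\|^2$ and $T=4$. Then $\alpha L=2$ and $\rho=|\Lambda_2-\lambda|$. Start at $w_s=0$ and $(x,r)=(1,0)$. Each step only flips the sign of $x$, so $\kappa=0$. The left side of (4) is $16$ and the right side is $4$.

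**Necessity of a Hessian Condition.** As in the tightness remark of Ajalloeian and Stich (2020), we make the update vanish at a nonstationary point. For $\lambda\in[3/4,1]$, let
$$
h=\tfrac12\|w_s\|^2+\tfrac12x^2+\tfrac14(r-2\lambda)^2 .
$$
Then $L=\Lambda_2=1$ and $\rho=\lambda-\frac12$. Start at $w_s=0$ and $(x,r)=(0,1)$. The server returns $\nabla_zh(w_s;\tilde z)=(0,-\lambda)$, which the correction $(0,\lambda)$ cancels. The iterates therefore never move, $\kappa=1$, and
$$
\|\nabla F(w^{(t)})\|^2=\rho^2\quad\text{for all }t.
$$
As $T\to\infty$, the right side of (4) tends to $2(\Lambda_2-\lambda)^2$. Thus (4) fails for large $T$ whenever $\rho>\sqrt2\,|\Lambda_2-\lambda|$. For instance, with $\lambda=1$ and $T=25$ it reads $1/4\le1/5$.

The ratio $\rho/|\Lambda_2-\lambda|$ takes every value in $[1,\infty)$ as $\lambda$ varies, so the factor $\sqrt2$ in Theorem 4.1 cannot be increased. The right side of (6) tends to $\rho^2$, so the coefficient $1$ of its error floor cannot be decreased.

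## 6 Conclusion

The convergence theorem for FedLite follows from bounding $\|\tilde g-g\|^2$ above and below. The argument covers every case in which the original proof applies, allows a learning rate three times as large, and gives the optimal coefficient for the error floor.

## Appendix A: Proof of Theorem 4.1

### A.1 Preliminaries

Fix an iteration $t$, and write
$$
a=\nabla F(w^{(t)}),\qquad n=g-a,\qquad \theta=\alpha L<1,\qquad C=\sqrt{\Lambda_1^2+\rho^2\Lambda_3^2}.
$$
We use two textbook facts.

- *Mean value inequality* (Rudin, 1976, Theorem 5.19). If a map $G$ has $\|G'\|\le C$ on the segment from $z$ to $\tilde z$, then $\|G(\tilde z)-G(z)\|\le C\|\tilde z-z\|$.
- *Smoothness inequality* (Nesterov, 2004, Lemma 1.2.3). If $\nabla F$ is $L$-Lipschitz, then $F(w+v)\le F(w)+\langle\nabla F(w),v\rangle+\frac L2\|v\|^2$.

### A.2 Main Proof

For one sample, let $G(y)$ be the vector (1) with $y$ in place of $\tilde z$. Then $G(\tilde z)$ is its FedLite gradient, and $G(z)$ is its exact gradient by the chain rule. By (3) and the definition of $\rho$, the derivative
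$$
G'(y)=\big[\,J^\top(\nabla_z^2h(w_s;y)-\lambda I)\,;\ \partial_z\nabla_{w_s}h(w_s;y)\,\big]
$$
has norm at most $C$ on the segment from $z$ to $\tilde z$. Hence $\|G(\tilde z)-G(z)\|\le C\kappa$, and averaging over the samples gives $\|\tilde g-g\|\le C\kappa$.

Now expand the square of $\tilde g-g=(\tilde g-n)-a$:
$$
\begin{aligned}
C^2\kappa^2
&\ge\|a\|^2+2\langle a,n\rangle-2\langle a,\tilde g\rangle+\|\tilde g-n\|^2\\
&\ge\|a\|^2+2\langle a,n\rangle-2\langle a,\tilde g\rangle+\theta\|\tilde g\|^2-\tfrac{\theta}{1-\theta}\|n\|^2\\
&\ge\|a\|^2+2\langle a,n\rangle+\tfrac2\alpha\big(F(w^{(t+1)})-F(w^{(t)})\big)-\tfrac{\theta}{1-\theta}\|n\|^2 .
\end{aligned}
$$
The second line discards the nonnegative term $\|(1-\theta)\tilde g-n\|^2/(1-\theta)$. The third is the smoothness inequality with $v=-\alpha\tilde g$.

Take expectations. They are finite because each iterate has a finite second moment, by induction from $\|\tilde g\|\le\|a\|+\|n\|+C\kappa$ and the Lipschitz continuity of $\nabla F$. By (2), $\mathbb E\langle a,n\rangle=0$ and $\mathbb E\|n\|^2\le\sigma^2/(BS)$. Averaging over $t=0,\dots,T-1$ and using $F(w^{(T)})\ge F_{\inf}$ gives (6).

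Finally, let $\alpha=\sqrt{BS/T}$, $\theta\le3/4$ and $\rho^2\le2(\Lambda_2-\lambda)^2$. Then the right side of (6) is at most
$$
\frac{2\Delta+4L\sigma^2}{\sqrt{BST}}+2\big(\Lambda_1^2+(\Lambda_2-\lambda)^2\Lambda_3^2\big)\kappa^2 .
$$
A minimum is at most an average, so (4) follows. ∎
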